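# Exploration with a Map versus Every Local Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many steps an agent needs to reach a goal in an unknown deterministic state space. A map is known to give an advantage over Q-learning in some domains. We show that it gives an advantage over every *local* algorithm. Such an algorithm keeps records of any size at the states, reads those up to $\rho$ actions ahead, writes only at its current state, and carries $B$ bits. For all $B,\rho\ge1$ there are arbitrarily large domains with $n$ states in which planning takes $O(n)$ steps, while every local algorithm, even a randomized one, needs $\Omega(n^{3/2}/(\sqrt{B\rho}\log^{3/2}n))$ expected steps in the worst case.

For series-parallel episodic domains with horizon $H$ we determine the gap. Planning executes all actions in the least possible number $W$ of episodes. The best local algorithm needs $W\sqrt{H/(B\rho)}$ episodes in the worst case, up to logarithmic factors, provided that $W$ and $B$ are at least logarithmic in $H$ and $B\rho$ is at most a small fraction of $H$.

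We also show that a fastest deterministic uninformed algorithm exists. Under worst-case tie-breaking, its running time on every domain is within a constant factor of that of any other such algorithm, where the constant depends on the competitor.

## Introduction

Consider an agent that has to find a goal in an unknown state space with deterministic actions. It can learn a map and plan with it, or it can react to what it has stored about its current state and the states nearby. [Koenig and Simmons, 1993] asked how many steps the first approach saves. They showed that it saves at most a constant factor in the worst case over all domains of a given size. They also gave a map-based algorithm that is never slower than Q-learning and is faster by a factor of order $n$ in some domains.

Their result compares a map with one algorithm. It leaves open whether the map is responsible for the saving, or whether a better reactive algorithm could achieve it too. Depth-first search, for example, explores an undirected graph in linear time using little more than marks on the states. Koenig and Simmons distinguish a map from a **distributed map**, which predicts only the outcomes of the actions in the current state, but they do not compare the two. They also leave open whether any algorithm is best on all domains.

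We address both questions. The **planner** is the algorithm that always moves to a closest state with an unexplored action and executes such an action. This is the behavior that [Moore and Atkeson, 1992] approximate.

- The planner is optimal on series-parallel episodic domains (Theorem 1). Every local algorithm loses a factor of about $\sqrt{H/(B\rho)}$ on some of them, even with a distributed map (Theorem 2, for $H\ge5120B\rho$).
- This factor is tight up to logarithms if $B$ is at least logarithmic. It is tight for series-parallel domains (Theorem 3), and for all episodic domains that the planner explores in polylogarithmically many episodes (Theorem 4). We do not prove tightness for other domains.
- The planner can be exponentially slower than Q-learning (Theorem 5). Nevertheless, under worst-case tie-breaking one deterministic uninformed algorithm is as fast as every other, up to a constant that depends on the competitor (Theorem 6).

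The closest earlier lower bound is that of [Menc et al., 2017], for agents that carry nothing and see only their current state. Such agents cannot back up values as Q-learning does. [Sturtevant and Bulitko, 2016] prove lower bounds for a class of real-time heuristic search algorithms. [Deng and Papadimitriou, 1999] and [Albers and Henzinger, 2000] compare map-based exploration with the offline optimum. Reinforcement learning theory often defines "model-free" by the amount of memory [Strehl et al., 2006]. That definition separates nothing here, because a deterministic map is no larger than a Q-table. We know of no earlier separation that permits arbitrary records, value backups, and carried memory together.

Several of our tools are borrowed. The lower bound counts crossing sequences [Hennie, 1965] and plays bandwidth against delay, as in [Peleg and Rubinovich, 2000]. Theorem 1 is an analogue of the optimality of greedy coloring on cographs [Christen and Selkow, 1979]. Theorem 3 uses nested ears [Eppstein, 1992], and Theorem 6 adapts the universal search of [Levin, 1973].

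## Notation and Assumptions

A **domain** is a finite, strongly connected state space with $n$ states and deterministic actions, together with a start state $s_{start}$ and a set of goal states. The agent recognizes states and goals, and it sees how many actions its state has. An **uninformed** algorithm learns the outcome of an action only by executing it. It refers to actions by their numbers. Its **complexity** on a domain is the largest number of steps over all numberings of the actions, that is, under worst-case tie-breaking. Logarithms have base 2.

In a **$(B,\rho)$-local algorithm**, every state has a **record** of unlimited size, which is blank initially, and the agent has $B$ bits of memory. In each step the agent sees its memory and all paths of at most $\rho$ actions from its current state. It sees the names, records, numbers of actions, and goal status of the states on these paths. From this and from fresh random bits it computes, with no time limit, a new record for the current state, a new memory content, and an action. The algorithm may know the size parameters of the domain.

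Q-learning is $(0,1)$-local, since its update can be made just before the move. LRTA* [Korf, 1990] is local for any fixed lookahead, as long as it updates only the current state. With $\rho\ge1$ the agent has a distributed map for free. Algorithms that update remote states, such as DYNA, are outside the model unless they carry that information in their $B$ bits.

A domain is **episodic** with **horizon** $H$ if it consists of an acyclic network from $s_{start}$ to a state $s_{end}$, in which every such path has $H$ actions, and one reset action from $s_{end}$ to $s_{start}$. The **level** of a state is its distance from $s_{start}$. An **episode** is one trip around.

The domain is **series-parallel** if its network is built from single actions by repeatedly joining two networks in series or in parallel. We fix one such construction and call the networks that occur in it **components**. Each has a source and a sink. The interior states of a component can be entered and left only by actions of that component. The **width** $w(K)$ of a component $K$ is 1 for a single action, the maximum of the two widths for a series join, and their sum for a parallel join. By induction, at least $w(K)$ traversals of $K$ are needed to execute all of its actions, even if the domain is known. The width of the domain is that of the whole network.

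## Planning with a Map

We claim that the planner has explored a component $K$ completely after $w(K)$ traversals of it. This is clear for a single action. For a series join it follows by induction, because every traversal of $K$ traverses both parts.

Let $K$ be a parallel join, and suppose that one part is completely explored and the other is not. From the source of $K$, explored actions lead to an unexplored action of the second part at a level below that of the sink. A path into the first part meets no unexplored action before the sink. The planner therefore does not enter the first part. Until $K$ is completely explored, every traversal thus goes into an unfinished part, and the two bounds add.

**Theorem 1** *In a series-parallel episodic domain of width $W$, the planner executes all actions within $W$ episodes, however ties are broken. No algorithm does so in fewer.*

## Worst-Case Complexity of Local Algorithms

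In the following domains, the agent learns whether a choice was right only long after making it. Backups return this information slowly. The agent can instead carry it around to the next episode, but there are too many choices for its memory.

Fix $B,\rho\ge1$ and $H\ge5120B\rho$, and set

$$E=\Big\lfloor\sqrt{H/(20B\rho)}\Big\rfloor,\qquad h=2\lceil\log E\rceil,\qquad \lambda=E\rho+1,\qquad L=\lceil16BE/h\rceil .$$

Then $E\ge16$, $8\le h\le E$, and $h+1\le\log H$.

A **section** has **forks** $v_0,\dots,v_{h-1}$, a **target** $v_h$, states $u_1,\dots,u_h$, and an end $z$ (Figure 1). Two disjoint paths of $\lambda$ actions start at fork $v_{j-1}$. The **right** one ends in $v_j$ and the other one in $u_j$. A secret bit decides which is which, by exchanging the outcomes of their last actions. A separate path of $(h-j)\lambda+1$ actions leads from $u_j$ to $z$, and one action leads from $v_h$ to $z$. A section is series-parallel, with length $h\lambda+1$ and width $h+1$.

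```
v0 ======> v1 ======> v2 ======> v3 --> z
 \          \          \
  \          \          `======> u3 --> z
   \          `=====> u2 -------------> z
    `====> u1 ------------------------> z
```

Figure 1: A section with $h=3$. Double lines are paths of $\lambda$ actions.

A **chain** consists of one action out of $s_{start}$, then $L$ sections in series, then a path to $s_{end}$ that brings the length to $H$. There is room for this. We have $Lh\le17BE$ and $h\lambda+1\le\frac98hE\rho$, so the sections have total length at most $19.2B\rho E^2\le H-2$. The domain consists of $k$ chains in parallel. All secret bits are independent and uniform.

Fix a $(B,\rho)$-local algorithm and run it without a goal. We may draw its random bits in advance, one string for each visit to each state, and regard them as fixed. Consider one chain. Number its forks $q=1,\dots,Lh$ in order, and let $\ell_q$ and $x_q$ be the level and the secret bit of fork $q$. Let $m_j$ be the agent's memory when it arrives at the first fork for the $j$th time.

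**Lemma 1** *For $j\le E$, whether the $j$th passage through the chain reaches fork $q$, and which action it chooses there, is determined by $m_1,\dots,m_j$ and $x_1,\dots,x_{q-1}$. It does not otherwise depend on anything outside the chain.*

*Proof.* We show that these data determine every step that passage $j$ takes in the chain at a level below $\ell_q+\lambda-j\rho$, including what the step writes. This covers level $\ell_q$, since $\lambda>E\rho$. We use induction on $j$ and, within a passage, on the level.

Such a step sees only states of the chain at levels below $\ell_q+\lambda-(j-1)\rho$. The bits $x_q,x_{q+1},\dots$ affect only actions that lead to level $\ell_q+\lambda$ or higher, so the step does not see their effect. The records that it sees are blank or were written at those same states in earlier passages, so they are determined by induction. The agent's state and memory are given by $m_j$ or by the preceding step. ∎

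Call a section **solved** if one of the first $E$ passages through its chain reaches its target.

**Lemma 2** *With probability at least $1-2^{-16}$, fewer than half of the sections of a given chain are solved.*

*Proof.* Fix any sequence $m=(m_1,\dots,m_E)$. Consider the experiment in which the agent is placed on the first fork $E$ times, with these memory contents, and walks to $s_{end}$ each time. Lemma 1 applies to the experiment as well.

Given $x_1,\dots,x_{q-1}$, the choices at fork $q$ are fixed, and each is right with probability $1/2$. So, given the bits of all earlier sections, the expected number of passages that reach the target of a section is $E2^{-h}\le2^{-h/2}$. Whether a section is solved depends only on its own bits and earlier ones. Hence any given $\lceil L/2\rceil$ sections are all solved with probability at most $2^{-hL/4}$.

There are at most $2^L$ sets of sections and $2^{BE}$ sequences $m$. The probability that some $m$ solves at least half of the sections is therefore at most

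$$2^{BE+L-hL/4}\le2^{BE-hL/8}\le2^{-BE}\le2^{-16}.$$

By Lemma 1, the real run makes the same choices as the experiment for the sequence $m$ that actually occurs. If there are fewer than $E$ passages, we extend that sequence arbitrarily. ∎

In the first $\lfloor kE/8\rfloor$ episodes, fewer than $k/8$ chains are entered more than $E$ times. The expected fraction of all targets that are reached in these episodes is thus at most $1/8+1/2+2^{-16}<2/3$.

Now make a uniformly random target the goal. Since $\rho<\lambda$, the agent can see this goal only from the right path of the last fork of its section. Until it enters that path, its run is the same as the run without a goal. Once it has entered, both runs reach the target. So with probability at least $1/3$ the goal is not reached within $\lfloor kE/8\rfloor$ episodes. By averaging, this holds for some fixed secret bits and goal, with the probability taken over the agent's random bits only.

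Given $W\ge\log H$, we take $k=\lfloor W/(h+1)\rfloor\ge W/(2\log H)$ and obtain the following.

**Theorem 2** *Let $B,\rho\ge1$, $H\ge5120B\rho$, and $W\ge\log H$. For every $(B,\rho)$-local algorithm, even a randomized one, there is a series-parallel episodic domain with horizon $H$ and width at most $W$ in which, with probability at least $1/3$, the algorithm needs*

$$\Omega\!\left(\frac{W}{\log H}\sqrt{\frac{H}{B\rho}}\right)$$

*episodes to reach the goal. The planner needs at most $W$.*

Take $k=1$. Every state then has at most two actions, and no two actions are duplicates. Each level has at most $h+1$ states. The sections have $\Omega(Lh^2\lambda)=\Omega(hH)$ states, so $n=\Theta(hH)$. The planner needs at most $(h+1)(H+1)$ steps, and a local algorithm needs $\Omega(EH)$.

**Corollary** *For all $B,\rho\ge1$ and $H\ge5120B\rho$, there is a family of domains with $n=O(H\log H)$ states and at most two actions per state, with the following property. The planner needs $O(n)$ steps on each of them. Every $(B,\rho)$-local algorithm needs $\Omega(n^{3/2}/(\sqrt{B\rho}\log^{3/2}n))$ expected steps on one of them.*

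## Local Algorithms That Attain the Bound

The algorithms in this section are uninformed. They look ahead only along explored actions and at the outcome of the action that they are about to execute. Each alternates between **probes**, which are episodes that explore, and **replays**, which repeat the path of a probe in order to move information. We ignore the reset action.

### Series-parallel domains

The first action executed in a state is its **default**. The **ear** of any other action $a$ is the path that the agent follows when it first executes $a$, up to the first state that was visited in an earlier probe. The interior states of the ear are new at that time, so the ear consists of $a$ followed by defaults.

An explored action is **open** until it is **closed**. Defaults are never closed. Any other action is closed after a probe that executes it again and follows its whole ear. A probe always executes an unexplored action if its state has one. Otherwise it executes the open action that was explored last.

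We first bound the number of probes, assuming that all closings take effect before the next probe. Only probes count as traversals in this argument. The **main path** of a component is the path of its first traversal. A later traversal is **straight** if it follows the main path. A component is **done** if all of its actions are explored and all of its non-default actions are closed, except possibly the first action of its main path. A component that is done stays done.

**Lemma 3** *A traversal of a component $K$ is straight if and only if $K$ is done when the probe begins. At most $2w(K)-1$ traversals begin while $K$ is not done.*

*Proof.* Suppose that $K$ is done. If the default of its source belongs to $K$, then it is the first action of the main path. So that first action is the only action of $K$ that can be open at the source. At the interior states of the main path only the defaults are open, and they lie on the main path. Any traversal is therefore straight.

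We prove the converse and the bound by induction. Both are clear for a single action. A series join is done exactly when both parts are, and its main path consists of their main paths. Both claims follow for it.

Let $K$ be the parallel join of $K_1$ and $K_2$, where $K_1$ is traversed first. Let $b$ be the first action of the main path of $K_2$. It is not a default, and its ear is exactly that main path. So $b$ is closed precisely by a straight traversal of $K_2$, and by induction $K_2$ is then done. Hence $K$ is done if and only if $K_1$ is done and $b$ is closed.

Consider a straight traversal of $K$. It is a straight traversal of $K_1$, so $K_1$ is done. At the source it chooses an explored action $a$. Therefore no action there is unexplored, and no action explored later than $a$ is open. In particular $b$ is closed, and $K$ is done.

Now count the traversals that begin while $K$ is not done. If one of them enters $K_1$, then $K_1$ is not done, because otherwise the traversal would be straight. There are at most $2w(K_1)-1$ of these. At most $2w(K_2)-1$ traversals enter $K_2$ before it is done. One more closes $b$, and after that $K_2$ is never entered. The total is at most $2w(K)-1$. ∎

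So $2W-1$ probes execute all actions in a domain of width $W$. Figure 2 shows how a probe detects which actions have to be closed. The agent counts levels and keeps one more variable, *src*.

```
In a state of level l:
1. Erase the notes in the record.
2. If there is an unexplored action, select one and erase src.
   Mark the action as final if its outcome has been visited.
   Otherwise select the open action that was explored last.
   If it is not the default, set src := l.
3. If the selected action is final and src is set, write src
   into the record as a note and erase src.
4. Store the selected action in the record and execute it.
```

Figure 2: One step of a probe

An ear ends with its first final action. Thus a note $l$ is written exactly when the action that the probe executed at level $l$ has to be closed. The ears that produce notes in one probe are subpaths of its path and have no action in common.

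It remains to deliver the notes. For a suitable constant $c$ and $B\ge c\log H$, the agent can hold its counters and $2\kappa$ notes, where $\kappa=\lfloor B/(c\log H)\rfloor$. Let $R=\lceil\sqrt{H/(\kappa\rho)}\rceil$. After each probe, the agent replays the stored actions $R+1$ times. Whenever a state on this path obtains a note with its own level, it closes its stored action. Notes travel in two ways.

1. In every step, the agent copies into the current record the notes of the next $\rho$ states on the path, not looking past $s_{end}$. After $R$ replays this has delivered every note that was written at most $R\rho$ levels after its destination.
2. The other notes come from disjoint ears of more than $R\rho$ actions. There are at most $H/(R\rho)\le\kappa R$ of them. In each replay the agent picks up $\kappa$ of those remaining, at the states where they were written, and it delivers them in the next replay.

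The total is at most $(2W-1)(R+2)$ episodes.

**Theorem 3** *There is a constant $c$ such that, for $H\ge2$, $B\ge c\log H$ and $\rho\ge1$, a deterministic $(B,\rho)$-local algorithm executes all actions of every series-parallel episodic domain with horizon $H$ and width $W$ within*

$$O\!\left(W+W\sqrt{\frac{H\log H}{B\rho}}\right)$$

*episodes.*

An agent that may write to remote records needs no replays, since it can close an action as soon as it completes the ear. It needs $2W-1$ episodes and constant time per step. In these domains, therefore, the advantage comes from access to remote information and requires no additional deliberation.

### Other episodic domains

A local algorithm can also imitate the planner directly. Let $d(s)$ be the smallest level of a state with an unexplored action that is reachable from $s$ by explored actions without a reset, and let $d(s)=\infty$ if there is none. A probe is an episode of the planner if it executes an unexplored action whenever possible, and otherwise an action whose outcome minimizes $d$. It suffices to compute $d$ before each probe, since a probe does not change $d$ at the levels ahead of it.

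Assume $H\ge B\rho$, and suppose that $t$ probes have been made. Each state records what it did in each probe, so the agent can replay any of them. A **sweep** replays all $t$ and thereby passes through every visited state. We name a visited state by its level and the first probe that visited it. Let $\mu=\lceil\sqrt{H\rho/B}\rceil$. The **checkpoints** are the visited states whose level is $H$ or a multiple of $\mu$. The agent computes $d$ in four stages.

1. It makes $\lceil\mu/\rho\rceil$ sweeps, in which each state copies what is known to the states within $\rho$ explored actions. Each state then knows the explored part of the domain that it can reach within $\mu$ steps.
2. Each checkpoint forms a summary of $O(t+\log H)$ bits. It contains the checkpoint's name, the smallest level of a reachable unexplored action before the next checkpoint level (if any), and the set of reachable checkpoints on that level. The summaries on one path have $O((t+\log H)H/\mu)$ bits in total. Each replay brings the next $\lfloor B/2\rfloor$ of these bits to $s_{start}$.
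3. At $s_{start}$ the agent computes $d$ for all checkpoints, from the last level backward. It carries the values to the checkpoints in the same way.
4. It repeats stage 1. Every state can now compute $d$ for the outcomes of its explored actions.

The counters need $O(\log(tH))$ bits. The number of sweeps is

$$O\!\left(1+\frac{\mu}{\rho}+\frac{(t+\log H)H}{\mu B}\right)=O\!\left((t+\log H)\sqrt{\frac{H}{B\rho}}\right),$$

and each has $t$ episodes. Summing over $t$ gives the following.

**Theorem 4** *There is a constant $c$ such that the following holds for $\rho\ge1$, $H\ge B\rho$, $H\ge 2$ and $B\ge c\log(PH)$. Suppose that the planner executes all actions of an episodic domain with horizon $H$ within $P$ episodes, however ties are broken. Then a deterministic $(B,\rho)$-local algorithm does so within $O(P^2(P+\log H)\sqrt{H/(B\rho)})$ episodes.*

## A Fastest Algorithm

One might now expect the planner to dominate Q-learning. Additional lookahead is known to be harmful at times [Bulitko et al., 2003], and a small example shows that it can be very harmful here.

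Let $k\ge3$, and let the start state $s$ have two actions. Action $a$ begins a path of $k$ actions to a state $x$. This state has one action to the goal and one back to $s$. Action $b$ leads to the root of a complete binary tree of depth $k-2$. The leaves and the goal lead back to $s$. Thus $n=\Theta(2^k)$.

If ties send the planner first to $x$ and then back to $s$, it explores the whole tree, because every state of the tree is closer than $x$.

Now consider zero-initialized Q-learning, with reward $-1$, learning rate 1 and any discount factor in $(0,1]$. After $a$ has been executed once, its Q-value is $-1$. After $b$ has been executed twice, both actions of the root are explored, so a third execution of $b$ lowers its Q-value below $-1$. Hence $b$ is executed at most three times before $a$ is executed a second time. On its second visit to $x$ at the latest, the agent moves to the goal. It makes at most five trips of at most $k+1$ steps each.

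**Theorem 5** *There are domains on which the complexity of Q-learning is $O(\log n)$ and that of the planner is $\Omega(n)$.*

A best algorithm therefore has to combine different strategies. The obstacle is that an agent cannot return to its start state at will. After it has tried one strategy, it may be somewhere that another strategy would never have gone. Worst-case tie-breaking removes this obstacle.

Let $X$ be a deterministic uninformed algorithm. Let $\pi$ be the agent's trajectory so far with its loops erased. It is a simple path from $s_{start}$ to the current state and contains no goal. We **resume** $X$ as follows.

We start $X$ and present the states of $\pi$ to it one after another, without moving. In each of these states except the last, $X$ requests some action number. We exchange that number with the number of the action that $\pi$ takes there. Since $\pi$ is simple, $X$ has not seen the state before, so the exchange contradicts nothing that it has observed. When $X$ arrives at the current state, we begin to execute its requests, applying the exchanges.

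What $X$ experiences is a true run from $s_{start}$ under some numbering of the actions. It therefore reaches a goal within its worst-case bound for this domain, regardless of what the agent did before.

Define the **running time** of an algorithm on a domain as the largest number of instructions, over all numberings, on a unit-cost random access machine. States are presented as integers, and executing an action is one instruction. Let $X_1,X_2,\dots$ list all programs. The algorithm $U$ works in rounds $r=1,2,\dots$. In round $r$ it resumes each $X_i$ with $i(i+1)\le2^r$ for $\lfloor2^r/(i(i+1))\rfloor$ instructions, including those spent on $\pi$. It abandons a program that halts or requests a nonexistent action. The budgets of round $r$ sum to at most $2^r$.

Round $r$ takes $O(2^r)$ time:

- Interpreting a program costs a constant factor, and its memory can be cleared afterward from a log of its writes.
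- Generating the $O(2^{r/2})$ program texts costs $O(r)$ each.
- We keep $\pi$ on a stack, with a table of positions. This costs constant amortized time per real step.
- The exchanges are kept in a table indexed by state, which is cleared in the same way.

If $X_i$ has running time $T$ on the domain, then $U$ reaches a goal by the first round with $2^r\ge i(i+1)T$. Its running time is $O(i^2T)$.

**Theorem 6** *There is a deterministic uninformed algorithm $U$ with the following property. For every deterministic uninformed algorithm $X$ there is a constant $c_X$ such that, on every domain, the running time of $U$ under worst-case tie-breaking is at most $c_X$ times that of $X$.*

The constants are as impractical as in Levin's search. For a short list of algorithms, however, we can let the budgets count steps only, and the constants are small. This gives an algorithm whose complexity on every domain is within a constant factor of the better of Q-learning and the planner.

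By the remark after Theorem 3, some algorithm has running time $O(n)$ on the domains of the Corollary. So does every algorithm with the property in Theorem 6. Consequently, no such algorithm is $(B,\rho)$-local with $B\rho\le n^{1-\varepsilon}$, for any fixed $\varepsilon>0$.

## Conclusion

The advantage of a map does not come from a weakness of Q-learning in particular. In some domains, no local algorithm with small memory and lookahead comes within a polynomial factor of about $\sqrt n$ of the planner, whatever it stores at the states and however it backs up values. In series-parallel episodic domains, under the conditions of Theorems 2 and 3, the price of locality is $\sqrt{H/(B\rho)}$ up to logarithmic factors, so carried memory and lookahead matter only through their product. A fastest deterministic uninformed algorithm exists under worst-case tie-breaking, and it must use remote information. Whether the price of locality is higher in wide domains that are not series-parallel, or in non-episodic ones, remains open.
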